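# Branching versus cutting in semi-continuous transportation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angulo, Ahmed and Dey showed that a semi-continuous transportation problem with $n$ suppliers, $m$ customers and continuous arc flows can be solved through $\mathcal O(n^m)$ linear programs. We determine how far $k$-branch split cuts can reduce this enumeration when no auxiliary binary variables are used. Suppose that branching is on single variables and that any finite number of rounds of such cuts is free at every node. For fixed $m$ and $0\le k\le m$, the smallest tree proving optimality then has $\Theta(n^{m-k})$ leaves in the worst case. In particular, $m$-branch cuts always produce the convex hull in $n$ rounds, while $(m-1)$-branch cuts may never produce it. For the inflow set with $n$ semi-continuous arc flows and continuous supplies, and for $1\le k<n$, the worst case is $2^{n-k}$ leaves up to a factor $\sqrt n$. If branching may use arbitrary convex sets in the space of the semi-continuous variables, and $k\ge1$, some instances with $m=n$ still need $(1+1/k)^n/(n+1)$ leaves. With binary variables, these instances are solved by $n+1$ split cuts.

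**Keywords:** Semi-continuous variables, multi-branch split cuts, branch-and-cut, lower bounds.

## 1 Introduction

A semi-continuous variable is either zero or at least a prescribed threshold. A solver can enforce this condition through an auxiliary binary variable. It can also branch and cut on the variable itself, an approach developed in [9] and [10]. This paper is about the limits of the second approach.

Angulo, Ahmed and Dey [1] studied network flows with semi-continuous variables. For a single customer, they described the convex hull when either the initial capacities $t$ or the arc thresholds $h$ vanish. Each of their nontrivial facets follows from one split disjunction, which states that a weighted sum of semi-continuous variables is either zero or at least one. For $m$ customers and $h=0$, they proved that an extreme point has at most $m$ active suppliers, so that $\mathcal O(n^m)$ linear programs suffice. They suggested using this fact to prune the search tree, and generating cuts from relaxations with few customers. Their appendix shows that disjunctions formed by several splits preserve polyhedrality. These results lead to two questions. How many simultaneous splits are needed for $m$ customers? How much enumeration remains when fewer are available?

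For integer variables, Cook, Kannan and Schrijver [6] gave a set whose hull is not reached by finitely many rounds of split cuts. Li and Richard [13] introduced multi-branch split cuts, and Dash and Günlük [8] extended the example to any number of branches. On bounded sets, cuts from single-variable disjunctions converge in the limit [14]. They converge finitely for binary variables [3], which is one reason to binarize a model [2]. Lower bounds for branch-and-bound go back to Jeroslow [12]. General branching is treated in [7] and [5], and the sizes of branch-and-bound, cutting-plane and branch-and-cut proofs are compared in [4]. We are not aware of an earlier tight trade-off between the number of branches in a cut and the size of the tree.

We count only the leaves of the tree, so cuts are free. Our results are the following.

- For $h=0$, fixed $m$ and $0\le k\le m$, single-variable branching with $k$-branch cuts needs $\Theta(n^{m-k})$ leaves in the worst case. The lower bound holds with $t=0$ and unit demands, and also after adding the hulls of all $k$-customer relaxations. The case $k=0$ shows that the count $\mathcal O(n^m)$ of [1] is optimal for branch-and-bound with such branching.
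- For $h=0$, nonnegative costs and $1\le k<m\le n$, the worst-case relative gap after $r$ rounds of all $k$-branch cuts lies between $1/(14m^2r)$ and $n/r$.
- If both $t$ and $h$ are nonzero, one customer can force almost complete enumeration. With $n$ semi-continuous variables and $1\le k<n$, single-variable branching may need $2^{n-k}/\sqrt{n-k+1}$ leaves.
- If branching may use arbitrary convex sets in the space of the semi-continuous variables, and $k\ge1$, then $(1+1/k)^n/(n+1)$ leaves may be needed. This holds for transportation sets with $m=n$ and for inflow sets.

Throughout, a cut must be valid for all feasible points of its node. The lower bounds do not cover reductions that discard feasible points by symmetry, dominance or an objective cutoff.

Section 2 defines the model and shows which points survive cutting. Section 3 treats the case $h=0$, and Section 4 the inflow set. Section 5 allows general branching. Section 6 compares with the binary formulation, and Section 7 lists open questions.

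## 2 Branch-and-cut without binary variables

Let $N:=\{1,\dots,n\}$ and $M:=\{1,\dots,m\}$. We write $\sigma(u)$ for the support of a vector $u$, and $a^+:=\max\{a,0\}$. For $b\in\mathbb R^n_+$, let
$$Z(b):=\{u\in\mathbb R^n:\ u_i\in\{0\}\cup[b_i,\infty)\ \ \forall i\in N\}.$$
An *instance* asks to minimize a linear function $f$ over
$$X:=\{(u,v)\in P:\ u\in Z(b)\},$$
where $P$ is a polyhedron on which $u\ge0$. We assume that the optimal value $f^*$ is finite. For a point $z=(u,v)$, we write $u(z):=u$.

We use two sets from [1], both with nonnegative data. The *transportation set* $S_*(l,d,t)$ has $(u,v,b)=(x,y,l)$, and $P$ is given by
$$\sum_{i\in N}y_{ij}\ge d_j\quad\forall j\in M,\qquad \sum_{j\in M}y_{ij}\le t_i+x_i\quad\forall i\in N,\qquad x,y\ge0. \tag{1}$$
The *inflow set* $S(t,h)$ will be used only with continuous supplies $x$, which is the case $l=0$ of [1]. It has $(u,v,b)=(y,x,h)$, and $P$ is given by
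$$\sum_{i\in N}y_i\ge d,\qquad y_i\le t_i+x_i\quad\forall i\in N,\qquad x,y\ge0. \tag{2}$$

### 2.1 Splits, cuts and trees

A *split set* is a set $\{u\in\mathbb R^n:\pi^\top u\le\pi_0\text{ or }\pi^\top u\ge\pi_1\}$, with $\pi_0<\pi_1$, that contains $Z(b)$. A *$k$-branch set* is an intersection of at most $k$ split sets.

Let $Q\subseteq P$ be convex. A *$k$-branch cut* for $Q$ is a linear inequality valid for $\{z\in Q:u(z)\in D\}$, for some $k$-branch set $D$. A *round* adds any family of such cuts to $Q$. The family may be infinite and may use many different sets $D$. For $k=0$, a round changes nothing.

Our upper bounds need only splits on single variables. For a polyhedron $Q\subseteq P$, let
$$E_k(Q):=\bigcap_{K\subseteq N,\ |K|\le k}\operatorname{conv}\{(u,v)\in Q:\ u_i\in\{0\}\cup[b_i,\infty)\ \ \forall i\in K\},$$
and let $E_k^r$ be the $r$-fold iterate. By [1, Proposition 23], the set $\operatorname{conv}\{z\in Q:u(z)\in D\}$ is a polyhedron whenever $Q$ is a polyhedron and $D$ is a finite intersection of split sets. Hence $\operatorname{conv}(X)$ is a polyhedron, and $E_k(Q)$ is obtained from $Q$ in one round with finitely many cuts.

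A *$k$-tree* is a finite rooted tree in which each node carries a convex set, its *relaxation*. The root carries $P$. An inner node with relaxation $Q$ is of one of two types.

- A *cutting node* has one child, obtained from $Q$ by a round of $k$-branch cuts.
- A *branching node* has two children, $Q\cap\{u_i=0\}$ and $Q\cap\{u_i\ge b_i\}$, for some $i\in N$. The first *closes* $i$ and the second *opens* $i$.

At a given node, $O$ and $C$ denote the sets of indices opened and closed on the path from the root. The *bound* of the tree is the infimum of $f$ over the relaxations of its leaves. The tree *solves* the instance if its bound is $f^*$.

In a *generalized $k$-tree*, a branching node may have any finite number of children $Q\cap\{u\in T_a\}$. Here the sets $T_a\subseteq\mathbb R^n$ are convex, and the children together must contain $Q\cap X$. The *region* of a leaf is the intersection of the sets $T_a$ on its path. Every $k$-tree is a generalized $k$-tree, and every point of $X$ lies in the relaxation of some leaf.

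### 2.2 Points that survive cutting

**Lemma 1.** *Consider a split set with normal vector $\pi$. It contains every $u\ge0$ that vanishes on $\sigma(\pi)$, and every $u\ge0$ with $u_i\ge b_i$ for some $i\in\sigma(\pi)$.*

*Proof.* If $\pi$ had entries of both signs, $\pi^\top u$ would take every real value on $Z(b)$, contrary to $\pi_0<\pi_1$. So the nonzero entries of $\pi$ have the same sign.

If $u$ vanishes on $\sigma(\pi)$, then $\pi^\top u=\pi^\top0$. If $u_i\ge b_i$ and $\pi_i\neq0$, then $\pi^\top u=\pi_is$ for some $s\ge u_i\ge b_i$. In both cases $\pi^\top u$ is a value attained on $Z(b)$, so $u$ lies in the split set. □

The next lemma adapts the argument of [6] and [8], in which a point beyond the optimal face loses height in each round but never disappears.

**Lemma 2.** *Consider a leaf of a generalized $k$-tree, with region $T$ and with $r$ cutting nodes on its path. Let $W$ be a nonempty finite set of optimal solutions with $u(w)\in T$ for all $w\in W$. Let $\bar u$ be the average of the vectors $u(w)$, and let $q\in P$ satisfy $u(q)=\bar u$. Suppose that $\mu\ge0$ has the following property: for each $K\subseteq\sigma(\bar u)$ with $|K|\le k$, some $w\in W$ satisfies*
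$$\bar u_i+\mu\,u_i(w)\ge(1+\mu)b_i\qquad\forall i\in K. \tag{3}$$
*Then the relaxation of the leaf contains a point of value*
$$f^*-\frac{f^*-f(q)}{(1+\mu|W|)^r}.$$

*Proof.* Let $\bar w$ be the average of $W$, and set $q_s:=\bar w+(1+\mu|W|)^{-s}(q-\bar w)$. Then $q_0=q$, and $u(q_s)=\bar u$ for all $s$. We show that, after $s$ cutting nodes on the path, the relaxation contains $W$ and $q_s$. The lemma follows by evaluating $f$ at $q_r$.

Branching along the path removes none of these points, since $T$ is convex and therefore contains $\bar u$. Cuts do not remove points of $W$.

Now let $Q\supseteq W\cup\{q_s\}$ be the relaxation at a cutting node, and let $D$ be any $k$-branch set. For each split defining $D$ whose support meets $\sigma(\bar u)$, choose one index in the intersection. Let $K$ be the set of chosen indices, and take $w$ as in (3). The point
$$z:=\frac{q_s+\mu w}{1+\mu}\in Q$$
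has $\sigma(u(z))\subseteq\sigma(\bar u)$ and $u_i(z)\ge b_i$ for all $i\in K$. By Lemma 1, $u(z)\in D$.

Thus every cut derived from $D$ holds at $z$ and on $W$. It therefore holds at the convex combination
$$\frac{(1+\mu)z+\mu\sum_{w'\in W\setminus\{w\}}w'}{1+\mu|W|}=q_{s+1}.$$
This point does not depend on $D$, so it survives the whole round. □

For single-variable branching, we apply Lemma 2 to the following configuration.

**Definition 3.** *A set $U\subseteq N$ of size $p$ is* critical *if, for each $u\ge0$ with $\sigma(u)\subseteq U$ and $\sum_iu_i=p$, there is $z\in P$ with $u(z)=u$ and*
$$f(z)=f^*-1+\sum_{i\in U}(1-u_i)^+.$$

**Lemma 4.** *Let $0\le k<p$ and $0<\eta\le\frac1{2p}$, and let $b_i=1+\eta$ for all $i\in N$. Consider a leaf of a $k$-tree with at most $r$ cutting nodes on its path. Suppose that $|O|\le p-k-1$, and that some critical set $U$ of size $p$ satisfies $O\subseteq U\subseteq N\setminus C$. Then the bound of the tree is at most*
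$$f^*-\frac{1-p\eta}{(1+2p^2\eta)^r}<f^*.$$

*Proof.* Choose $V\subseteq U\setminus O$ with $|V|=k+1$. Put $\beta:=1+\eta$ and $\gamma:=(k+1)\beta-p\eta$. Let $\bar u$ equal $\beta$ on $U\setminus V$, equal $\gamma/(k+1)$ on $V$, and vanish elsewhere.

The vector $\bar u$ lies in the region of the leaf, its entries sum to $p$, and $0<\gamma/(k+1)\le1$. Since $U$ is critical, there is $q\in P$ with $u(q)=\bar u$ and
$$f(q)=f^*-1+(p-k-1)\eta\le f^*-(1-p\eta).$$
If $k=0$, then $q$ lies in the relaxation of the leaf and we are done.

Let $k\ge1$. For $a\in V$, let $u^a$ equal $\beta$ on $U\setminus V$, equal $\gamma/k$ on $V\setminus\{a\}$, and vanish elsewhere. We have
$$\frac\gamma k-\beta=\frac{\beta-p\eta}{k}\ge\frac1{2k}.$$
So $u^a$ belongs to $Z(b)$ and to the region, and its entries sum to $p$. Criticality gives an optimal solution $w^a$ with $u(w^a)=u^a$. The average of the vectors $u^a$ is $\bar u$.

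Let $W:=\{w^a:a\in V\}$ and $\mu:=2p\eta$. Given $K\subseteq U$ with $|K|\le k$, choose $a\in V\setminus K$. For $w=w^a$, inequality (3) holds with equality on $U\setminus V$. For $i\in V\setminus\{a\}$, it holds because
$$(\bar u_i-\beta)+\mu(u^a_i-\beta)\ge-\frac{p\eta}{k+1}+\frac{p\eta}{k}\ge0.$$
Since $\mu|W|\le2p^2\eta$, the result follows from Lemma 2. □

## 3 The case $h=0$

In this section $X=S_*(l,d,t)$ and $f=c^\top x+\alpha^\top y$. Since $f^*$ is finite, $c\ge0$.

### 3.1 An upper bound

For each customer $j$, fix an ordering of $N$ by nondecreasing $c_i+\alpha_{ij}$. For nonempty $A\subseteq N$, let $i(j,A)$ be the first element of $A$ in this ordering. The next proof moves flow to cheaper suppliers, as do the proofs of Theorem 6 and Lemma 20 in [1].

**Lemma 5.** *Let $K\subseteq A\subseteq N$, with $A\neq\emptyset$ and $i(j,A)\in K$ for all $j\in M$. If $(x,y)\in P$ satisfies $\sigma(x)\subseteq A$ and $x_i\ge l_i$ for all $i\in K$, then $f(x,y)\ge f^*$.*

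*Proof.* Take $i\in A\setminus K$ and let $e:=(\sum_jy_{ij}-t_i)^+\le x_i$. Choose numbers $0\le e_j\le y_{ij}$ with $\sum_je_j=e$. Set $x_i$ to zero. For each $j$, decrease $y_{ij}$ by $e_j$, and increase both $y_{i(j,A),j}$ and $x_{i(j,A)}$ by $e_j$. The point stays in $P$, and its value changes by
$$\sum_{j\in M}e_j\left(c_{i(j,A)}+\alpha_{i(j,A),j}-c_i-\alpha_{ij}\right)-c_i(x_i-e)\le0.$$
After doing this for every $i\in A\setminus K$, we have a point of $X$. □

**Theorem 6.** *Let $0\le k\le m$. Every instance over $S_*(l,d,t)$ is solved by a $k$-tree with at most $\sum_{s=0}^{m-k}\binom ns$ leaves and at most $n$ cutting nodes on each path. Moreover,*
$$E_m^n(P)=\operatorname{conv}(S_*(l,d,t)).$$

*Proof.* Fix $M_0\subseteq M$ with $|M_0|=m-k$. As long as $N\setminus C\ne\emptyset$ and $i(j,N\setminus C)\notin O$ for some $j\in M_0$, branch on this supplier.

Once $i(j,N\setminus C)$ belongs to $O$, it remains the first unclosed supplier of $j$ at all descendants. Hence each path has at most $m-k$ opening steps, and at most $n$ steps in total. Padding each path with closing steps to length $n$ gives distinct binary strings with at most $m-k$ ones. This proves the bound on the number of leaves.

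Consider a node where branching stops, and let $Q$ be its relaxation.

*Claim: if $(x,y)\in E_k^r(Q)$ and $|\sigma(x)\setminus O|\le r$, then $f(x,y)\ge f^*$.*

We use induction on $r$. If $\sigma(x)\subseteq O$, the point belongs to $X$. This covers $r=0$. Otherwise let
$$A:=O\cup\sigma(x),\qquad K:=\{i(j,A):j\in M\setminus M_0\}\setminus O.$$
Then $|K|\le k$ and $K\subseteq\sigma(x)\setminus O$. For $j\in M_0$, we have $i(j,A)=i(j,N\setminus C)\in O$.

By the definition of $E_k$, the point $(x,y)$ is a convex combination, with positive weights, of points $(x',y')\in E_k^{r-1}(Q)$ that satisfy the semi-continuity conditions on $K$. Nonnegativity gives $\sigma(x')\subseteq\sigma(x)$. If $x'_i=0$ for some $i\in K$, then $f(x',y')\ge f^*$ by induction. Otherwise $x'_i\ge l_i$ on $K\cup O$, and Lemma 5, applied to $K\cup O$ and $A$, gives the same inequality. ♦

By the claim, applying $E_k$ at most $n$ times at each such node solves the instance.

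For $k=m$ there is no branching, and the rounds do not depend on $f$. So every inequality valid for $X$ is valid for $E_m^n(P)$. Since $\operatorname{conv}(X)$ is a polyhedron contained in $E_m^n(P)$, the two sets are equal. □

### 3.2 A matching lower bound

Let $n\ge m$ and $0<\eta\le\frac1{2m}$. Partition $N$ into classes $N_1,\dots,N_m$, each of size at least $\lfloor n/m\rfloor$. Let $\mathcal I(\eta)$ be the transportation instance with
$$t_i=0,\qquad d_j=1,\qquad l_i=1+\eta,\qquad f=\frac1{m\eta}\sum_{i\in N}x_i+\sum_{j\in M}\ \sum_{i\notin N_j}y_{ij}.$$

On $P$ we have $\sum_ix_i\ge m$, and the minimum of $f$ over $P$ is $1/\eta$. Consider a feasible solution. If every class contains a supplier with $x_i>0$, then $\sum_ix_i\ge m(1+\eta)$. Otherwise, some customer is served entirely from outside its class. In both cases $f\ge1/\eta+1$. This value is attained when one supplier per class produces $1+\eta$ and serves its own customer. Hence $f^*=1/\eta+1$.

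**Theorem 7.** *Let $0\le k<m\le n$. Consider a $k$-tree for $\mathcal I(\eta)$ with at most $r$ cutting nodes on each path. If it has fewer than $\lfloor n/m\rfloor^{m-k}$ leaves, or if it has no branching node, then its bound is at most*
$$f^*-\frac{1-m\eta}{(1+2m^2\eta)^r}. \tag{4}$$
*In particular, it does not solve the instance, however large $r$ is.*

*Proof.* Call $U\subseteq N$ a *transversal* if it contains exactly one supplier from each class.

*Claim: every transversal is critical.*

Let $x\ge0$ be supported in $U$, with $\sum_ix_i=m$. Each $i\in U$ sends $\min\{1,x_i\}$ to its own customer. The production left over equals the demand left over, namely $\sum_{i\in U}(1-x_i)^+$, and we ship it at unit cost. The resulting point has value $1/\eta+\sum_{i\in U}(1-x_i)^+$. ♦

If there is no branching node, then $O=C=\emptyset$ and Lemma 4 applies with $p=m$.

Otherwise, choose a transversal $U$ uniformly at random. Descend from the root, opening the branching index if it lies in $U$ and closing it if not. We reach a leaf with $O\subseteq U\subseteq N\setminus C$.

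A fixed leaf with $|O|\ge m-k$ is reached with probability at most
$$\Pr[O\subseteq U]\le\lfloor n/m\rfloor^{-(m-k)}.$$
By the assumption on the number of leaves, some transversal reaches a leaf with $|O|\le m-k-1$. Lemma 4 now gives (4). □

Theorems 6 and 7 together give our main result.

**Corollary 8.** *Fix $m$ and $0\le k\le m$. Over all instances on $S_*(l,d,t)$ with $n$ suppliers and $m$ customers, the worst-case number of leaves in a smallest solving $k$-tree is $\Theta(n^{m-k})$. For $n\ge m$, finitely many rounds of $k$-branch cuts yield the convex hull of every such set if and only if $k=m$.*

The lower bound also applies to the cuts proposed in [1, Section 5.2]. For $J\subseteq M$, let $X_J$ be the transportation set obtained by deleting the customers outside $J$, and let $P_J$ be its linear relaxation.

**Corollary 9.** *Let $1\le k<m\le n$. Add to the root relaxation of $\mathcal I(\eta)$ all inequalities valid for $X_J$, for all $J\subseteq M$ with $|J|=k$. A solving $k$-tree still has at least $\lfloor n/m\rfloor^{m-k}$ leaves.*

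*Proof.* Let $\phi$ be the projection that deletes the variables $y_{ij}$ with $j\notin J$. It is linear, preserves $x$, and maps $P$ into $P_J$. By induction on $r$, it maps $E_k^r(P)$ into $E_k^r(P_J)$. Theorem 6 gives $E_k^n(P_J)=\operatorname{conv}(X_J)$, so all the added inequalities are valid for $E_k^n(P)$.

A cut for a set is also a cut for each of its convex subsets. Hence a solving tree with the strengthened root, preceded by $n$ applications of $E_k$, gives a solving $k$-tree with root $P$ and the same number of leaves. Theorem 7 applies to this tree. □

### 3.3 The rate of convergence

Solvers stop at a positive tolerance, so we also ask how quickly the gap closes when $k<m$.

**Theorem 10.** *Let $r\ge1$.*

1. *For every instance over $S_*(l,d,t)$ with $c,\alpha\ge0$, we have $f\ge(1-n/r)f^*$ on $E_1^r(P)$.*
2. *Let $0\le k<m\le n$ and $\eta=1/(6m^2r)$. Every $k$-tree for $\mathcal I(\eta)$ as in Theorem 7 leaves at least half of the initial gap open, and its bound is at most $\left(1-\frac1{14m^2r}\right)f^*$.*

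*Proof.* For the first part, we prove by induction on $r$ that
$$f(z)\ge\left(1-\frac{|\sigma(x)|}{r}\right)f^*\qquad\forall z=(x,y)\in E_1^r(P).$$
This is clear for $z\in X$, and in particular when $x=0$. Since $f\ge0$ on $P$, it holds for $r=1$.

Let $z\in E_1^{r+1}(P)\setminus X$ and $s:=|\sigma(x)|$. Among the indices $i\in\sigma(x)$ with $l_i>0$, choose one minimizing $\theta:=x_i/l_i$. Then $0<\theta<1$. The point $(x/\theta,y)$ is feasible and has value at most $f(z)/\theta$, so
$$f(z)\ge\theta f^*. \tag{5}$$

We can also write $z=\lambda z^1+(1-\lambda)z^0$, where $z^0,z^1\in E_1^r(P)$ satisfy $x^0_i=0$ and $x^1_i\ge l_i$. Here $0<\lambda\le\theta$. The supports of $x^1$ and $x^0$ have at most $s$ and $s-1$ elements, respectively. By induction,
$$r f(z)\ge(r-s+1-\lambda)f^*\ge(r-s+1-\theta)f^*. \tag{6}$$
Adding (5) and (6) gives $(r+1)f(z)\ge(r+1-s)f^*$, as required.

For the second part, the quantity subtracted in (4) is at least $1-m\eta-2m^2\eta r\ge\frac12$. The initial gap is $1$, and $f^*=6m^2r+1\le7m^2r$. □

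Thus, for fixed $n\ge m$, the worst-case relative gap under nonnegative costs is $\Theta(1/r)$ for every $1\le k<m$. For $k=m$ it is zero after $n$ rounds. The numbers in the second part have only $\mathcal O(\log(2mr))$ bits, so closing half of the gap can take exponentially many rounds in their length.

## 4 The inflow set

In the two cases of the inflow set solved in [1], one round of split cuts gives the convex hull. When both $t$ and $h$ are nonzero, unlimited rounds of $k$-branch cuts can be worth little more than one such cut at each leaf.

**Theorem 11.** *Let $1\le k<n$. Every instance with $n$ semi-continuous variables is solved by a $k$-tree with at most $2^{n-k}$ leaves. There is an instance over the inflow set (2) for which every solving $k$-tree has at least*
$$\binom{n-k+1}{\lfloor(n-k+1)/2\rfloor}\ \ge\ \frac{2^{n-k}}{\sqrt{n-k+1}}$$
*leaves.*

*Proof.* For the upper bound, branch on $n-k$ variables. At each resulting node, $f\ge f^*$ is itself a $k$-branch cut.

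For the lower bound, let $a:=\lfloor(n-k+1)/2\rfloor$ and $p:=a+k$, so that $2\le p\le n$. Take
$$d=p,\qquad t_i=1,\qquad h_i=1+\frac1{2p},\qquad f=2\sum_{i\in N}y_i+\sum_{i\in N}x_i.$$
If a feasible solution has $|\sigma(y)|\ge p$, then $2\sum_iy_i\ge2p+1$. Otherwise, $\sum_ix_i\ge\sum_iy_i-(p-1)\ge1$. Dividing the demand equally among $p-1$ arcs gives a feasible solution of value $2p+1$. So $f^*=2p+1$.

Every set $U$ of size $p$ is critical. Indeed, let $y\ge0$ be supported in $U$ with $\sum_iy_i=p$, and set $x_i:=(y_i-1)^+$. Then $\sum_ix_i=\sum_{i\in U}(1-y_i)^+$.

Consider a solving $k$-tree. We may assume that no path branches twice on the same index, since one child of the second branching repeats its parent. Let $a':=n-p+1$. If a leaf had $|O|<a$ and $|C|<a'$, there would be a set $U$ of size $p$ with $O\subseteq U\subseteq N\setminus C$, contradicting Lemma 4. So every path has at least $a$ opening steps or at least $a'$ closing steps.

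We count leaves in the manner of [12]. A binary tree with this property has at least $\binom{a+a'}a$ leaves. This is trivial if $a=0$ or $a'=0$, and otherwise follows by induction from Pascal's rule at the first branching. Finally, $a+a'=n-k+1$, and $\binom s{\lfloor s/2\rfloor}\ge2^{s-1}/\sqrt s$ for all $s\ge1$. □

## 5 Branching on arbitrary convex sets

The suppliers within a class of $\mathcal I(\eta)$ are identical, and the proof of Theorem 7 uses that branching treats them one at a time. We now give lower bounds that do not depend on the form of the branching disjunctions in $u$.

A standard argument for branch-and-bound shows that no two points of a suitable family can share a leaf, by looking at their midpoint; see [5] and [7]. With multi-branch cuts, pairs of points no longer suffice. We use the flower lemma of Håstad, Jukna and Pudlák [11] instead, and include its short proof. For a family $\mathcal F$ of subsets of $N$, let $\mathcal F_Y:=\{F\in\mathcal F:Y\subseteq F\}$.

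**Lemma 12.** *Let $k\ge1$, and let $\mathcal F$ consist of more than $k^e$ sets of size $e$. There is $Y\subseteq N$ such that $|\mathcal F_Y|\ge2$ and each $K\subseteq N\setminus Y$ with $|K|\le k$ is disjoint from some member of $\mathcal F_Y$.*

*Proof.* Take an inclusion-wise maximal $Y$ with $|\mathcal F_Y|>k^{e-|Y|}$. Such a set exists because the empty set qualifies. Necessarily $|Y|<e$, so $|\mathcal F_Y|\ge2$. By maximality, each $i\notin Y$ lies in at most $k^{e-|Y|-1}$ members of $\mathcal F_Y$. Hence $K$ meets at most $k^{e-|Y|}$ of them. □

**Theorem 13.** *Let $n\ge2$ and $k\ge1$. There is a transportation instance with $m=n$, $t=0$ and unit demands for which every solving generalized $k$-tree has at least*
$$\frac{(1+1/k)^n}{n+1}$$
*leaves. The same bound holds for an instance over the inflow set (2).*

*Proof.* Fix an integer $1\le e\le n-1$, and put
$$\beta:=\frac n{n-e+\frac12},\qquad\rho:=\frac n{n-e}.$$
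Then $1<\beta<\rho$ and $(n-e+1)\beta=n+\beta/2$. Let $b_i=\beta$ for all $i$, and consider the following two instances.

- Transportation: $m=n$, $t_i=0$, $d_j=1$, and $f=2n\sum_ix_i+\sum_{i\ne j}y_{ij}$.
- Inflow: $d=n$, $t_i=1$, and $f=2n\sum_iy_i+\sum_ix_i$.

In both, the first term of $f$ is $2n\sum_iu_i$, which is at least $2n^2$ on $P$. As in Sections 3.2 and 4, every $u\ge0$ with $\sum_iu_i=n$ extends to a point of $P$ of value
$$2n^2+\sum_{i\in N}(1-u_i)^+. \tag{7}$$

If a feasible solution has $|\sigma(u)|\ge n-e+1$, the first term is at least $2n^2+n$. If $|\sigma(u)|\le n-e$, the second term is at least $e$. For $F\subseteq N$ with $|F|=e$, let $u^F$ vanish on $F$ and equal $\rho$ elsewhere. By (7), it extends to a feasible solution $w^F$ of value $2n^2+e$. Thus $f^*=2n^2+e$, and every $w^F$ is optimal.

*Claim: in a solving tree, the relaxation of a leaf contains at most $k^e$ of the points $w^F$.*

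Suppose not, and let $\mathcal F$ be the corresponding family. Take $Y$ from Lemma 12, let $W:=\{w^F:F\in\mathcal F_Y\}$, and let $\bar u$ be the average of the vectors $u^F$ with $F\in\mathcal F_Y$. Then $\sigma(\bar u)\subseteq N\setminus Y$. For each $K\subseteq\sigma(\bar u)$ with $|K|\le k$, one of these vectors equals $\rho$ on $K$. So (3) holds with $\mu:=\beta/(\rho-\beta)$.

Let $\lambda_i$ be the fraction of the members of $\mathcal F_Y$ that contain $i$. Then $\bar u_i=(1-\lambda_i)\rho$ and $\sum_i\lambda_i=e$. Since $\rho>1$, we have $(1-\bar u_i)^+\le\lambda_i$, with strict inequality when $0<\lambda_i<1$. Such an index exists because $|\mathcal F_Y|\ge2$. By (7), $\bar u$ extends to a point $q\in P$ with $f(q)<f^*$. Lemma 2 then shows that the tree does not solve the instance. ♦

Every $w^F$ lies in the relaxation of some leaf, so there are at least $\binom nek^{-e}$ leaves. These numbers sum to $(1+1/k)^n$ over $0\le e\le n$. If the largest one has $1\le e\le n-1$, we use that value of $e$. Otherwise the stated bound is at most $1$ and holds trivially. □

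For $k=1$, Theorem 13 matches complete enumeration up to a factor $n+1$. For larger $k$, the exponent $n/k$ is correct for these transportation instances up to a logarithmic factor.

**Proposition 14.** *The transportation instances of Theorem 13 are solved by generalized $k$-trees with at most $(k+1)^{\lceil n/k\rceil}$ leaves.*

*Proof.* Partition $N$ into $\lceil n/k\rceil$ blocks of size at most $k$, and let $\delta:=1/(2n^2)$. Create one child of the root for each choice of integers $0\le s_B\le|B|$, one per block $B$. The child is defined by the constraints
$$s_B\beta-\delta\le\sum_{i\in B}x_i\le(s_B+1)\beta-\delta,$$
with the upper bound omitted when $s_B=|B|$. These children cover $P$.

Let $Q$ be one of them. We show by induction on $r$ that $f(x,y)\ge f^*$ whenever $(x,y)\in E_k^r(Q)$ and $|\sigma(x)|\le r$. For $r=0$ there are no such points. For $r\ge1$, let $A:=\sigma(x)$.

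Suppose that $|A\cap B|>s_B$ for some block. No point of $Q$ has $x_i\ge\beta$ for all $i\in A\cap B$. So $(x,y)$ is a convex combination of points of $E_k^{r-1}(Q)$ with smaller support, and induction applies.

Otherwise, $\sum_ix_i\ge|A|\beta-n\delta$. If $|A|\ge n-e+1$, this gives $f\ge2n^2+n-1\ge f^*$. If $|A|\le n-e$, at least $e$ customers are served entirely at unit cost, and again $f\ge f^*$. □

For ordinary split cuts, the exponent of $n$ remains linear in $m$ under arbitrary branching.

**Proposition 15.** *Let $m$ be even and let $n=sm/2$ for an integer $s\ge1$. There is a transportation instance with $t=0$ and unit demands for which every solving generalized $1$-tree has at least $(2n/m)^{m/2}$ leaves.*

*Proof.* Form $m/2$ groups, each with two customers and with suppliers numbered $1,\dots,s$. Let $l_i=3/2$ and $c_i=2$. Supplier $a$ ships to the two customers of its group at costs $a/s$ and $1-a/s$, and to all other customers at cost $3$.

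Charge to each group the production costs of its suppliers and the shipping costs of its customers. In a feasible solution, a group with no active supplier is charged at least $6$. So is a group with two or more. If only supplier $a$ is active, the charge is at least $(2+a/s)+(3-a/s)=5$. Hence there are $s^{m/2}$ optimal solutions in which one supplier per group produces $2$ and serves both of its customers.

Suppose that two of them share a leaf, and let $W$ consist of these two. Condition (3) holds with $k=1$ and $\mu=1$. In some group they use different suppliers $a<a'$, each of which produces $1$ in their average. Let $a$ serve the first customer and $a'$ the second. This keeps $x$ unchanged and lowers the shipping cost of the group from $1$ to $1-(a'-a)/s$. By Lemma 2, the tree does not solve the instance. □

## 6 The binary formulation

The usual binary formulation adds variables $\zeta\in\{0,1\}^n$ and the constraints $b_i\zeta_i\le u_i\le\Lambda\zeta_i$, where $\Lambda$ is large enough to retain an optimal solution. A split is now a disjunction $\pi^\top\zeta\le\pi_0$ or $\pi^\top\zeta\ge\pi_0+1$ with integral data.

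**Proposition 16.** *In the binary formulation, the transportation instances of Theorems 7 and 13 are solved by $m+1$ split cuts. The inflow instances of Theorems 11 and 13 are solved by $n+1$ split cuts. No branching is needed.*

*Proof.* For the transportation instances, take $N_j=\{j\}$ in the case of Theorem 13. For each customer $j$, the disjunction $\sum_{i\in N_j}\zeta_i\le0$ or $\sum_{i\in N_j}\zeta_i\ge1$ yields the cut
$$\sum_{i\notin N_j}y_{ij}\ge1-\sum_{i\in N_j}\zeta_i.$$
For the inflow instances, the split on $\zeta_i$ yields the cut $y_i\le\zeta_i+x_i$. After these cuts, the second term of $f$ is at least the total demand minus $\sum_i\zeta_i$.

Let $\nu$ equal $m$, $p$ and $n-e+1$ for Theorems 7, 11 and 13, respectively. If $\sum_i\zeta_i\le\nu-1$, the preceding estimate and the demand constraints give $f\ge f^*$. If $\sum_i\zeta_i\ge\nu$, the constraints $u_i\ge b_i\zeta_i$ show that the first term of $f$ alone is at least $f^*$. So $f\ge f^*$ is one further split cut. □

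## 7 Conclusions

For transportation sets with continuous arc flows and a fixed number of customers, each additional branch in the cutting disjunctions removes exactly one factor of $n$ from the worst-case tree under single-variable branching. The enumeration bound of [1] is the case $k=0$ of this trade-off, and its single-customer hull belongs to the case $k=m=1$. Binary variables help on the instances of Proposition 16 because they allow a split on the number of active suppliers. This is a structural advantage of the binary formulation, although we do not claim that it explains the experiments reported in [1].

Two questions remain open. The first is the exact exponent when $t=0$ and the arc flows are also semi-continuous. Theorem 7 applies to that class, but Lemma 5 does not. The second concerns general branching with fixed $m$ and $2\le k<m$, where we do not know whether the number of leaves must grow polynomially with $n$.
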